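# The Order of Robustness of Multi-arm Direct Learning with a Binary Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust direct learning (RD-Learning) estimates treatment effects on the mean scale consistently when either the main effect or the propensity score is modeled correctly. We study how much of this protection is available in a $k$-arm logistic model, when the two working models are known only to have uniform errors at most $r_m$ and $r_p$. For fixed $k$ and a finite-dimensional class of effects, the local minimax prediction error near any nonzero effect is at least of order $n^{-1}+r_m^2r_p^2+r_m^{2k}$. For small errors, and under a linear independence condition on the working main effect, we attain this bound near almost every linear effect. Root-$n$ estimation then tolerates a main effect error of order $n^{-1/(2k)}$, in place of the usual $n^{-1/4}$. If the effects are constant and distinct and the working main effect takes $L$ values, the exponent $k$ is replaced by exactly $k-\lfloor (k-2)/L\rfloor$. Finally, we let $k$ grow in a linear dose–response model with a fixed bound $r_m$ on the main effect. With known propensity scores and sufficiently many doses, the best mean squared error is $\exp\{-\sqrt{8\log n\,\log\coth(r_m/4)}\}$, up to powers of $\log n$.

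## 1 Introduction

Many studies compare several treatments on a binary endpoint and report conditional odds ratios. The patients' baseline risk is seldom modeled correctly, so it matters how an error in that model passes into the estimated effects.

For effects on the mean scale, Meng and Qiao (2020) proposed RD-Learning. It uses one main effect function and the propensity scores, whatever the number of arms, and it is consistent if either is correct. They suggested extending the method to binary outcomes by changing the loss. We ask how robust any such extension to the log odds scale can be.

For two arms, the obstacle is well understood. Omitting a prognostic variable changes a logistic coefficient even under randomization (Gail et al., 1984). Doubly robust estimators of the odds ratio model the law of the treatment given the covariates and a fixed outcome value, rather than the propensity score (Robins and Rotnitzky, 2001; Tchetgen Tchetgen et al., 2010). Randomization does not reveal that law. The orthogonal estimator of Gao and Hastie (2021) has an error that is quadratic in the nuisance errors, which leads to the familiar $n^{-1/4}$ requirement. Second-order rates of this kind are optimal in many structure-agnostic problems, where only the accuracy of the working models is assumed (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025).

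Our first contribution is to show that the answer changes with the number of arms. Consider a fixed number $k$ of arms and a finite-dimensional class of effects. Near any nonzero effect, a uniform main effect error $r_m$ forces an estimation error of order at least $r_m^k$, even in a randomized trial. We construct an estimator that attains this order under an identification condition. The condition holds for almost every linear effect if, for example, the covariates have a density and the working main effect is linear and nonconstant.

Secondly, for constant and distinct effects, we find the exact order for every bounded working main effect. It is $k-\lfloor(k-2)/L\rfloor$, where $L$ is the number of values that the working main effect takes.

Thirdly, we consider a linear dose–response model whose main effect is known only to be bounded. Uniform consistency is possible exactly when the number of doses diverges and the propensity error vanishes. We find the best rate up to logarithmic factors, and it is slower than every power of $n$.

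Several of our tools come from earlier work. Our estimating equation is a projected score in the spirit of Waterman and Lindsay (1996) and Bonhomme et al. (2024). Higher-order robustness in partially linear models was obtained from non-Gaussian treatment noise by Mackey et al. (2018) and Jin et al. (2025). Davezies et al. (2021) used moment problems and Chebyshev approximation for average effects in panel logit models, where repeated observations identify the slope. Here each patient is observed once, and the slope is the difficulty. We also use the bridge distribution of Wang and Louis (2003), random nuisance functions as in Robins and Ritov (1997), and moment matching as in Wu and Yang (2019). To our knowledge, the multi-arm rates and their lower bounds are new.

Section 2 sets up the problem. Section 3 treats a fixed number of arms, and Section 4 a growing number. Section 5 concludes. All proofs are in the Appendix.

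## 2 Notations and Background

We observe $n$ independent copies of $(X,A,Y)$, with covariates $X\in[-1,1]^p$, treatment $A\in\{1,\dots,k\}$ for $k\ge2$, and outcome $Y\in\{0,1\}$. Let $p_j(x)=P(A=j\mid X=x)$ and $\sigma(v)=1/(1+e^{-v})$. The model is

$$
P(Y=1\mid X=x,A=j)=\sigma\{m(x)+\delta_j(x)\},\qquad \sum_{j=1}^k\delta_j(x)=0. \tag{1}
$$

We call $m$ the main effect and $\delta=(\delta_1,\dots,\delta_k)^T$ the treatment effect. Under unconfoundedness, $\delta_j-\delta_l$ is a conditional causal log odds ratio. The prediction error of $\hat\delta$ is $\|\hat\delta-\delta\|^2$, where $\|f\|^2=E\sum_j f_j(X)^2$.

The working models $\hat m$ and $\hat p_j$ are treated as fixed functions, as when they are fitted on separate data.

**Assumption 1.** The law of $X$ has no atoms. Also $|\hat m|\le B$, $\hat p_j\ge 1/B$ and $\sum_j\hat p_j=1$.

**Assumption 2.** $\|m-\hat m\|_\infty\le r_m$ and $\max_j\|p_j/\hat p_j-1\|_\infty\le r_p$.

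For $r_p\le1/2$, these error bounds are equivalent, up to constants, to those of Meng and Qiao (2020). No smoothness or sparsity is imposed on $m$ or $p_j$.

**Assumption 3.** $\mathcal F$ is a finite-dimensional linear space of bounded sum-to-zero vector functions, on which $\|\cdot\|$ is a norm. The effect $\delta$ lies in $\Theta=\{f\in\mathcal F:\|f-\delta^\circ\|\le s\}$, where $\delta^\circ\in\mathcal F$ and $s>0$ are fixed.

The local minimax risk is

$$
R_n=\inf_{\hat\delta}\ \sup E\|\hat\delta-\delta\|^2,
$$

where the supremum is over all $(m,p,\delta)$ satisfying Assumptions 2 and 3. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants. In Section 3, these constants do not depend on $n$, $r_m$ or $r_p$.

One change of variables is used throughout. Put

$$
z_j=\tanh\frac{\hat m+\delta_j}{2},\qquad t=\tanh\frac{m-\hat m}{2}.
$$

The addition formula for $\tanh$ gives $E(2Y-1\mid X,A=j)=h_{z_j}(t)$, where

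$$
h_z(t)=\frac{z+t}{1+zt}=z+(1-z^2)\frac{t}{1+zt}. \tag{2}
$$

Thus the error of the main effect enters every arm through the same number $t$.

## 3 Robust Learning with a Fixed Number of Arms

### 3.1 A Lower Bound

**Theorem 1.** *Suppose model (1) and Assumptions 1 to 3 hold with $\delta^\circ\ne0$. Suppose that, for every $x$, the vector $\delta^\circ(x)$ has at most $k^\circ\le k$ distinct entries. Then, for $n\ge1$ and $r_m,r_p\in[0,1]$,*

$$
R_n\gtrsim n^{-1}+r_m^2r_p^2+r_m^{2k^\circ}.
$$

One may always take $k^\circ=k$. Hence, for fixed $r_m>0$, no estimator is uniformly consistent, even when the propensity scores are known.

**Remark 1.** The proof also rules out a doubly robust loss. With $r_p=0$, it writes one law $Q$ of $(X,A,Y)$ both as a mixture of laws with effect $\delta^\circ$ and as a mixture of laws with effect $(1-\epsilon)\delta^\circ$. Suppose an integrable loss had the true effect as its unique population minimizer for every admissible $m$. Then each of these two effects would have strictly smaller $Q$-risk than the other.

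### 3.2 RD-Learning of Order $q$

For $f\in\mathcal F$, let $\mu_j^f=\sigma(\hat m+f_j)$ and $z_j^f=2\mu_j^f-1$. Define the weighted working residuals

$$
S_j^f=\frac{\mathbb 1\{A=j\}}{\hat p_j(X)}\cdot\frac{Y-\mu_j^f(X)}{\mu_j^f(X)\{1-\mu_j^f(X)\}},\qquad j=1,\dots,k.
$$

If $f=\delta$ and $\hat p=p$, then (2) gives

$$
E(S_j^\delta\mid X)=\frac{2t}{1+z_jt}=2\,(t-z_jt^2+z_j^2t^3-\cdots). \tag{3}
$$

Every contrast between arms removes the first term. With three arms, the contrast

$$
(z_3-z_2)S_1^\delta+(z_1-z_3)S_2^\delta+(z_2-z_1)S_3^\delta
$$

also removes the second. Each further arm allows one more term to be removed.

Fix $q\in\{2,\dots,k\}$. For $z\in\mathbb R^k$, define the symmetric matrix $\Pi_q(z)$ by

$$
v^T\Pi_q(z)v=\sum_{I\subseteq\{1,\dots,k\},\ |I|=q}\Big\{\det\big(1,z_j,\dots,z_j^{q-2},v_j\big)_{j\in I}\Big\}^2 .
$$

It is positive semidefinite, and its entries are polynomials in $z$. It annihilates every vector $(P(z_j))_{j=1}^k$ for which $P$ is a polynomial of degree at most $q-2$. When the $z_j$ are distinct, these vectors form its whole kernel.

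Let $\phi_1,\dots,\phi_d$ be a basis of $\mathcal F$, and let $\mathbb P_n$ denote the sample average. The estimator of order $q$ is

$$
\hat\delta\in\mathop{\rm argmin}_{f\in\Theta}|\Gamma_n(f)|,\qquad
\Gamma_n(f)=\Big(\mathbb P_n\big[\phi_i^T\,\Pi_q(z^f)\,S^f\big]\Big)_{i=1}^d. \tag{4}
$$

It does not use the values of $r_m$ and $r_p$. The contrasts must retain some information about the effect, which we measure by

$$
\kappa_q=\inf_{\Delta\in\mathcal F,\ \|\Delta\|=1}E\big[\Delta(X)^T\,\Pi_q\{z^{\delta^\circ}(X)\}\,\Delta(X)\big].
$$

**Theorem 2.** *Suppose model (1) and Assumptions 1 to 3 hold, and $\kappa_q>0$. There is $c_0>0$ such that, whenever $s,r_m,r_p\le c_0$, the estimator (4) satisfies*

$$
\sup E\|\hat\delta-\delta\|^2\lesssim n^{-1}+r_m^2r_p^2+r_m^{2q}.
$$

*The constants depend on the working models only through $B$ and a lower bound for $\kappa_q$.*

**Remark 2.** We always have $\kappa_2=k$, and $q=2$ gives the usual second-order guarantee. By Theorem 1, this order is optimal if $\delta^\circ\ne0$ and $\delta^\circ(x)$ never has more than two distinct entries. Duplicating an arm therefore gains nothing. This is why the risk is defined locally.

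### 3.3 The Exact Order of Robustness

#### 3.3.1 Linear Function Space

**Assumption 4.** The functions $e^{-i\hat m(x)}$ and $x_le^{-i\hat m(x)}$, for $0\le i\le k-2$ and $1\le l\le p$, are linearly independent in $L^2(P_X)$.

This holds, for example, if $X$ has a Lebesgue density and $\hat m$ is a nonconstant polynomial.

**Theorem 3.** *Let $\mathcal F$ consist of all sum-to-zero vectors of affine functions, and suppose model (1) and Assumptions 1 to 4 hold. For Lebesgue-almost every $\delta^\circ\in\mathcal F$, there is $c_0>0$ such that, for fixed $s\le c_0$ and all $r_m,r_p\le c_0$,*

$$
R_n\asymp n^{-1}+r_m^2r_p^2+r_m^{2k}.
$$

*The estimator (4) with $q=k$ attains this rate.*

**Remark 3.** In this setting, $R_n=O(n^{-1})$ if and only if $r_mr_p=O(n^{-1/2})$ and $r_m=O(n^{-1/(2k)})$. A four-arm randomized trial thus tolerates a main effect error of order $n^{-1/8}$. The constants depend on $k$ and $\delta^\circ$, and can be large when the arms have similar effects.

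#### 3.3.2 Constant Effects

For constant effects, we can dispense with Assumption 4.

**Theorem 4.** *Let $\mathcal F$ consist of the constant sum-to-zero vectors, and let $\delta^\circ$ have distinct entries. Suppose model (1) and Assumptions 1 to 3 hold. Let $L\in\{1,2,\dots,\infty\}$ be the number of support points of $\hat m(X)$, and put*

$$
q=k-\Big\lfloor\frac{k-2}{L}\Big\rfloor .
$$

*There is $c_0>0$ such that, for fixed $s\le c_0$ and all $r_m,r_p\le c_0$,*

$$
R_n\asymp n^{-1}+r_m^2r_p^2+r_m^{2q}.
$$

*The estimator (4) of order $q$ attains this rate.*

**Remark 4.** Extra arms help only when the working model separates patients into risk groups. With six arms, the orders for $L=1,2,3,4,5$ are $2,4,5,5,6$. Each risk group supplies $k-q+1$ contrasts with bias $O(r_m^q)$, and there are $k-1$ effects to determine. The theorem says that this count is exact for every choice of distinct effects and distinct risk levels.

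## 4 Many Arms with a Misspecified Main Effect

We now fix $r_m>0$ and let the number of arms grow. Take $\hat m\equiv0$, as in direct learning without a main effect model. A design consists of at most $k$ doses $d_j\in[-1,1]$ and nominal assignment probabilities $\hat p_j(x)>0$. The law of $X$ has no atoms, and the model is

$$
\begin{gathered}
P(Y=1\mid X=x,A=j)=\sigma\{m(x)+\beta d_j\},\\
|\beta|\le1,\qquad \|m\|_\infty\le r_m,\qquad \max_j\|p_j/\hat p_j-1\|_\infty\le r_p.
\end{gathered}\tag{5}
$$

Let $R_{n,k}$ be the worst-case value of $E(\hat\beta-\beta)^2$ over (5), minimized over both designs and estimators. Put

$$
g=\log\coth\frac{r_m}{4},\qquad \eta=n^{-1/2}+r_p,\qquad M=\min\Big\{k,\ 2\sqrt{g^{-1}\log(1/\eta)}\Big\}.
$$

For the upper bound, we use $\lceil M\rceil$ equally spaced doses from $-1$ to $1$, with equal nominal probabilities. Let $\bar y_j$ be the average of $2Y-1$ in arm $j$, or zero if the arm is empty. We solve

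$$
\min_{\beta,\nu}\ \max_j\Big|\bar y_j-\int\tanh\frac{u+\beta d_j}{2}\,\nu(du)\Big| \tag{6}
$$

over $|\beta|\le1$ and probability measures $\nu$ on $[-r_m,r_m]$. The estimator $\hat\beta$ is the smallest minimizing value of $\beta$.

**Theorem 5.** *In model (5), there are positive constants $c$, $C$ and $\eta_0$, depending only on $r_m$, such that for all $k\ge2$ and $\eta\le\eta_0$,*

$$
cM^{-10}\Big(\tanh\frac{r_m}{4}\Big)^{2M}\le R_{n,k}\le CM^{4}\Big(\tanh\frac{r_m}{4}\Big)^{2M}.
$$

*The design above and the estimator (6) attain the upper bound.*

**Corollary 1.** *For fixed $r_m>0$, we have $R_{n,k}\to0$ as $n\to\infty$ if and only if $k\to\infty$ and $r_p\to0$. If $r_p=0$ and $k\ge\sqrt{2g^{-1}\log n}$, then*

$$
R_{n,k}=\exp\big\{-\sqrt{8g\log n}+O(\log\log n)\big\}.
$$

The corollary follows from Theorem 5 and the monotonicity of the risk in $r_p$.

**Remark 5.** Apart from polynomial factors, each added dose multiplies the root mean squared error by $\tanh(r_m/4)$, which is about $0.245$ when $r_m=1$. In a randomized trial, this continues up to about $\sqrt{2g^{-1}\log n}$ doses. No design of this kind gives a polynomial rate uniformly over $|\beta|\le1$.

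## 5 Conclusion

With a fixed number of arms, the double robustness of RD-Learning does not extend to the log odds scale. In the settings of Theorems 3 and 4, it is replaced by robustness of a finite order, which can be as large as the number of arms. In the dose–response model, a growing number of arms restores uniform consistency under a wrong main effect, at a subpolynomial rate.

Some questions remain. We have not determined the order at the exceptional effects in Theorem 3, or the exact polynomial factor in Theorem 5. Our upper bounds concern effect classes of fixed dimension. It would also be useful to choose $q$ from the data, since a higher order may reduce bias at a large cost in variance.

## Appendix: Proofs

### A.1 Preliminary Lemmas

A *latent model* consists of an admissible effect $\delta$ and, measurably in $x$, a joint law of $(U,A)$ given $X=x$. We require $|U|\le r_m$ and $|P(A=j\mid x,U)/\hat p_j(x)-1|\le r_p$. The outcome has success probability $\sigma\{\hat m(x)+U+\delta_A(x)\}$. Let $Q$ be the resulting law of $(X,A,Y)$.

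**Lemma 1.** *For two latent models with effects $\delta^0,\delta^1$ and laws $Q_0,Q_1$,*

$$
R_n\ge\tfrac14\|\delta^0-\delta^1\|^2\{1-\mathrm{TV}(Q_0^n,Q_1^n)\}.
$$

*The same holds for each design in (5), with $(\beta^0-\beta^1)^2$ as the squared distance.*

*Proof.* Write $U=U(x,\xi)$ with $\xi$ uniform on $[0,1]$. Split the covariate space into $J$ cells of equal probability, and draw an independent $\xi$ for each cell. On that cell, set $m(x)=\hat m(x)+U(x,\xi)$ and $p_j(x)=P\{A=j\mid x,U(x,\xi)\}$. Every realization satisfies Assumption 2.

The $n$ covariates fall in different cells with probability at least $1-n^2/J$. On this event, the resulting mixture agrees with $Q^n$. Now average the risk over the two mixtures, use $\|f-\delta^0\|^2+\|f-\delta^1\|^2\ge\|\delta^0-\delta^1\|^2/2$, and let $J\to\infty$. ∎

We also use the following *tilting* of a latent model. Suppose $U$ has law $\nu$, and $\psi(U)$ has mean zero with $|\psi|\le1$. For $r_p\le1$ and $\max_j|b_j|\le r_p/4$, give $(U,A)$ the joint law

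$$
\hat p_j\{1+b_j\psi(u)\}\,\nu(du). \tag{7}
$$

This is admissible, since $P(A=j\mid x,U)/\hat p_j=(1+b_j\psi)/(1+\psi\sum_l\hat p_lb_l)$. It keeps $P(A=j\mid x)=\hat p_j$. It adds $b_j\int\psi(u)\sigma(\hat m+u+\delta_j)\,\nu(du)$ to the success probability in arm $j$.

Write $t(u)=\tanh(u/2)$, $\rho=t(r_m)$ and $g=\log\coth(r_m/4)$, so that $1/\rho=\cosh g$. Let $\mathcal P_K$ be the polynomials of degree at most $K$, $T_i$ the Chebyshev polynomials, and $\alpha$ the arcsine law on $[-\rho,\rho]$.

**Lemma 2.** *Let $D$ be a polynomial that is positive on $[-1,1]$, and let $\mathcal L$ be a linear functional on $\mathcal P_K/D$. Put $c_i=\mathcal L\{T_i(t/\rho)/D(t)\}$. If $\sum_{i=1}^K|c_i|\le c_0/2$, then $\mathcal L$ is integration against the nonnegative measure*

$$
D(t)\Big\{c_0+2\sum_{i=1}^Kc_iT_i(t/\rho)\Big\}\,\alpha(dt).
$$

*Proof.* The measure is nonnegative because $|T_i|\le1$ on $[-1,1]$. By the orthogonality of the $T_i$, it agrees with $\mathcal L$ on the basis $T_i(t/\rho)/D(t)$. ∎

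We use the following result of Wang and Louis (2003). For $0<\lambda<1$, let $V_\lambda$ have density

$$
\frac{\sin(\lambda\pi)}{2\pi\{\cosh(\lambda v)+\cos(\lambda\pi)\}},\qquad v\in\mathbb R. \tag{8}
$$

Then $EV_\lambda=0$, $\mathrm{Var}(V_\lambda)=\pi^2(\lambda^{-2}-1)/3$, and

$$
E\sigma(a+V_\lambda)=\sigma(\lambda a)\quad\text{for all real }a. \tag{9}
$$

So shrinking all effects is equivalent to adding an unbounded error to the main effect. The next lemma replaces that error by a bounded one.

**Lemma 3.** *Let $K\ge1$, $0<r_m\le C_0$, and let $\hat m$ be a number with $|\hat m|\le C_0$. Let $D\in\mathcal P_K$ satisfy $1/C_0\le D\le C_0$ and $|D'|,|D''|\le C_0$ on $[-1,1]$. Let $t(U_1)$ have law proportional to $D\alpha$. There is $c>0$, depending only on $C_0$, with the following property. For $0<\epsilon\le cK^{-4}e^{-gK}$, there are random variables $U'\in\mathbb R$ and $U_0\in[-r_m,r_m]$ such that*

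1. *$E\sigma\{\hat m+U_1+(1-\epsilon)a\}=E\sigma(\hat m+U'+a)$ for all real $a$;*
2. *$E\varphi\{t(U_0)\}=E\varphi\{t(U')\}$ for all $\varphi\in\mathcal P_K/D$.*

*Proof.* Put $\lambda=1-\epsilon\ge1/2$ and $U'=(\hat m+U_1)/\lambda+V_\lambda-\hat m$, with $V_\lambda$ independent of $U_1$. Part 1 follows from (9). Moreover,

$$
|E(U'-U_1\mid U_1)|\lesssim\epsilon,\qquad E(U'-U_1)^2\lesssim\epsilon.
$$

Let $F_i(u)=T_i\{t(u)/\rho\}/D\{t(u)\}$. On $[-1,1]$ we have $|T_i(t/\rho)|\le\cosh(ig)\le e^{ig}$. Markov's inequality for polynomials then gives $\|F_i'\|_\infty+\|F_i''\|_\infty\lesssim(1+i)^4e^{ig}$. Since $g$ is bounded away from zero, Taylor's theorem yields

$$
\sum_{i=0}^K|EF_i(U')-EF_i(U_1)|\lesssim\epsilon K^4e^{gK}\le c.
$$

Now $EF_0(U_1)\ge1/C_0$, and $EF_i(U_1)=0$ for $i\ge1$. For small $c$, Lemma 2 therefore applies to $\mathcal L\varphi=E\varphi\{t(U')\}$. The measure it gives has mass one, because $1=D/D\in\mathcal P_K/D$. Take it as the law of $t(U_0)$. ∎

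**Lemma 4.** *Let $\delta\in\mathbb R^k$ have distinct entries. Put $\theta_j=e^{\delta_j}$ and $\omega_j=\prod_{l\ne j}(\theta_j-\theta_l)^{-1}$. For a sum-to-zero vector $\Delta$, define*

$$
\Psi_\Delta(a)=\sum_{j=1}^k\omega_j\Delta_j(\theta_j+a)^{k-2}.
$$

1. *Let $b\in\mathbb R$ and $z_j=t(b+\delta_j)$. If $\Pi_q(z)\Delta=0$, then $\Psi_\Delta$ vanishes at $e^{-b}$ to order at least $k-q+1$.*
2. *If $\Psi_\Delta\equiv0$, then $\Delta=0$.*

*Proof.* The vectors $v$ with $\sum_jv_jP(\theta_j)=0$ for all $P\in\mathcal P_{k-2}$ are exactly the multiples of $\omega$.

For part 1, put $a=e^{-b}$, so that $z_j=(\theta_j-a)/(\theta_j+a)$. By hypothesis, $\Delta_j$ is a polynomial in $z_j$ of degree at most $q-2$. For $0\le i\le k-q$, it follows that $\Delta_j(\theta_j+a)^{k-2-i}$ is a polynomial in $\theta_j$ of degree at most $k-2$. Hence $\Psi_\Delta^{(i)}(a)=0$.

For part 2, comparing coefficients shows that $(\omega_j\Delta_j)_j$ is a multiple of $\omega$. Thus the $\Delta_j$ are equal, and they sum to zero. ∎

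### A.2 Proof of Theorem 1

We bound $R_n$ by each term separately. Fix $\Delta\in\mathcal F$ with $\|\Delta\|=1$. Below, $c>0$ is small enough for all effects to lie in $\Theta$. Unless it is tilted, a latent model has $P(A=j\mid x,U)=\hat p_j(x)$.

*The first term.* Take $U=0$, with effects $\delta^\circ$ and $\delta^\circ+cn^{-1/2}\Delta$. The Kullback–Leibler divergence of the two samples is $O(c^2)$. Pinsker's inequality and Lemma 1 give $R_n\gtrsim n^{-1}$.

*The second term.* Assume $r_mr_p>0$, and let $U=\pm r_m$ with equal probabilities. Changing the effect from $\delta^\circ$ to $\delta^\circ+cr_mr_p\Delta$ changes each success probability by $O(cr_mr_p)$. With $\psi(u)=\operatorname{sign}(u)$, we have $E\{\psi(U)\sigma(\hat m+U+\delta_j)\}\gtrsim r_m$. Tilting the second model by (7), with suitable $b_j(x)=O(cr_p)$, therefore cancels the change exactly. Then $Q_0=Q_1$, and $R_n\gtrsim r_m^2r_p^2$.

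*The third term.* Assume $r_m>0$. At each $x$, let $D(t)$ be the product of $1+zt$ over the distinct entries $z$ of $z^{\delta^\circ}(x)$. These entries are bounded away from $\pm1$. So Lemma 3 applies with $K=k^\circ$, a constant $C_0$ free of $x$, and

$$
\epsilon=c\{\tanh(r_m/4)\}^{k^\circ}\asymp r_m^{k^\circ}.
$$

The laws it provides are explicit and measurable in $x$. Consider the latent models $(\delta^\circ,U_0)$ and $((1-\epsilon)\delta^\circ,U_1)$. Each $h_{z_j}$ belongs to $\mathcal P_K/D$. By (2) and the two parts of Lemma 3, the models have the same success probability in every arm at every $x$. Hence $Q_0=Q_1$, and $R_n\ge\epsilon^2\|\delta^\circ\|^2/4$. ∎

### A.3 Proof of Theorem 2

Put $u=m-\hat m$, $w_j=p_j/\hat p_j$ and $G(z,v)=2t(v)/\{1+zt(v)\}$. For $f\in\Theta$, write $e=\delta-f$. Identity (2) gives

$$
E(S_j^f\mid X)=w_j\,G(z_j^f,u+e_j).
$$

The function $G$ is smooth on the relevant compact set, with $G(z,0)=0$ and $\partial_vG(z,0)=1$. All norms on $\mathcal F$ are equivalent, and $\|e\|\le2s$. Using the expansion (3), we obtain, uniformly in $X$,

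$$
E(S_j^f\mid X)=e_j+2\sum_{i=0}^{q-2}(-z_j^f)^i\,t(u)^{i+1}+O\big\{r_m^q+r_mr_p+(s+r_m+r_p)\|e\|\big\}.
$$

The matrix $\Pi_q(z^f)$ annihilates the polynomial term, and $\Pi_q(z^f)=\Pi_q(z^{\delta^\circ})+O(s)$.

Let $\Gamma=E\Gamma_n$ and $\zeta=r_m^q+r_mr_p$. Taking $f=\delta$ gives $|\Gamma(\delta)|\lesssim\zeta$. For general $f$,

$$
E\{e^T\Pi_q(z^f)S^f\}\ge\{\kappa_q-C(s+r_m+r_p)\}\|e\|^2-C\zeta\|e\|.
$$

The left side is at most $C\|e\|\,|\Gamma(f)|$. If $c_0$ is small, it follows that $\|\delta-f\|\lesssim|\Gamma(f)|+\zeta$ on $\Theta$. By (4),

$$
|\Gamma(\hat\delta)|\le|\Gamma(\delta)|+2\sup_\Theta|\Gamma_n-\Gamma|.
$$

The summands of $\Gamma_n$ are uniformly bounded, and uniformly Lipschitz in a parameter from a compact finite-dimensional set. Their uniform entropy integral is therefore bounded, so $E\sup_\Theta|\Gamma_n-\Gamma|^2\lesssim n^{-1}$ (van der Vaart and Wellner, 1996, Theorem 2.14.1). The result follows. ∎

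### A.4 Proof of Theorem 3

By Theorems 1 and 2, it suffices to show that $\kappa_k>0$ for almost every $\delta^\circ$. The determinant of the matrix $\big(E[\phi_i^T\Pi_k(z^{\delta^\circ})\phi_l]\big)_{i,l}$ is real analytic in $\delta^\circ$, because $\hat m$ and the basis functions are bounded. So we need only one point at which it is nonzero.

Take $\delta^\circ$ constant with distinct entries, and suppose $E[\Delta^T\Pi_k(z^{\delta^\circ})\Delta]=0$ for some $\Delta\in\mathcal F$. Part 1 of Lemma 4 gives $\Psi_{\Delta(X)}(e^{-\hat m(X)})=0$ almost surely. This identity has the form

$$
\sum_{i=0}^{k-2}\ell_i(X)\,e^{-i\hat m(X)}=0, \tag{10}
$$

with affine coefficients $\ell_i$. By Assumption 4, all $\ell_i$ vanish. Part 2 of Lemma 4 gives $\Delta=0$, as required.

We also verify the example after Assumption 4. If $X$ has a density and $\hat m$ is a polynomial, an identity of the form (10) extends to $\mathbb R^p$ by analyticity. Suppose some $\ell_i$ is nonzero. Choose a line on which $\hat m$ is nonconstant and no nonzero $\ell_i$ vanishes identically. Toward infinity along this line, one term of (10) dominates the others, a contradiction. ∎

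### A.5 Proof of Theorem 4

*Upper bound.* Suppose $E[\Delta^T\Pi_q(z^{\delta^\circ})\Delta]=0$. By Lemma 4, $\Psi_\Delta$ has at least $L(k-q+1)\ge k-1$ zeros, counted with multiplicity. Its degree is at most $k-2$, so $\Psi_\Delta\equiv0$ and $\Delta=0$. Thus $\kappa_q>0$, and Theorem 2 applies.

*Lower bound.* By Theorem 1, it remains to prove $R_n\gtrsim r_m^{2q}$ for finite $L$. Since $R_n$ is nondecreasing in $r_m$, we may assume that $r_m>0$ is below any fixed constant.

Suppose first that $L=1$, so $q=2$. Take the effect $\delta^\circ$, and $U=\pm r_m$ with equal probabilities. By Taylor expansion, the log odds in arm $j$ equal

$$
\hat m+\delta_j^\circ-z_jr_m^2/2+O(r_m^4).
$$

Write these numbers as $m^1+\delta_j^1$ with $\sum_j\delta^1_j=0$. Then $|m^1-\hat m|\le r_m$, so the constant $U=m^1-\hat m$ and the effect $\delta^1$ give a second latent model with the same law. The $z_j$ are distinct, so $\|\delta^1-\delta^\circ\|\asymp r_m^2$. Lemma 1 gives the bound.

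Now suppose $2\le L<\infty$. Then

$$
L(k-q)\le k-2,\qquad 2q\ge k. \tag{11}
$$

Fix one of the $L$ values of $\hat m$. For $\delta$ near $\delta^\circ$, put $z_j=t(\hat m+\delta_j)$ and $D_\delta(t)=\prod_j(1+z_jt)$. The functions $h_{z_j}$ have distinct poles, possibly including one at infinity. Hence $1,h_{z_1},\dots,h_{z_k}$ is a basis of $\mathcal P_k/D_\delta$.

Let $\nu$ be the probability measure proportional to $D_{\delta^\circ}\alpha$, and let $y_j=\int h_{z_j}\,d\nu$, computed at $\delta=\delta^\circ$. For each $\delta$, define a linear functional on $\mathcal P_k/D_\delta$ by

$$
\mathcal L_\delta(1)=1,\qquad \mathcal L_\delta(h_{z_j})=y_j.
$$

Put $N_i(\delta)=\mathcal L_\delta(t^i/D_\delta)$ for $0\le i\le k$. The change of basis is smooth in $\delta$ and free of $\rho$, and $|y_j|\le1$. So the first two derivatives of $N_i$ are bounded near $\delta^\circ$, uniformly in $\rho$.

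Across the $L$ values of $\hat m$, there are $L(k-q)$ functions $N_i$ with $i>q$. By (11), some unit sum-to-zero vector $\Delta$ is orthogonal to all their gradients at $\delta^\circ$. Let $\delta^1=\delta^\circ+c\rho^q\Delta$. Then

$$
|N_i(\delta^1)-N_i(\delta^\circ)|\lesssim
\begin{cases}c\rho^q,& i\le q,\\ c^2\rho^{2q},& i>q.\end{cases}
$$

By (11), both bounds are $O(c\rho^i)$. Consequently, each number $\mathcal L_\delta\{T_i(t/\rho)/D_\delta\}$ changes by $O(c)$ between $\delta^\circ$ and $\delta^1$. At $\delta^\circ$, this number is bounded below for $i=0$ and is zero for $i\ge1$.

For small $c$, Lemma 2 therefore represents $\mathcal L_{\delta^1}$ by a probability measure $\nu^1$ on $[-\rho,\rho]$. At each value of $\hat m$, take $t(U)\sim\nu$ with effect $\delta^\circ$, and $t(U)\sim\nu^1$ with effect $\delta^1$. Both models have arm means $y_j$, so their laws coincide. Lemma 1 gives $R_n\gtrsim\rho^{2q}\asymp r_m^{2q}$. ∎

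### A.6 Proof of Theorem 5

Constants here depend only on $r_m$. Write $\Lambda=\log(1/\eta)$, which may be assumed large.

**Lower bound.** Fix any design. We use two constructions.

First take $\beta=1/k$, $z_j=t(\beta d_j)$ and $D(t)=\prod_j(1+z_jt)$. Since $|z_j|\le1/(2k)$, Lemma 3 applies with $K=k$, a constant $C_0$ free of $k$, and $\epsilon=ck^{-4}e^{-gk}$. As in Section A.2, the slopes $\beta$ and $(1-\epsilon)\beta$ give latent models with the same law. Thus

$$
R_{n,k}\gtrsim k^{-10}e^{-2gk}. \tag{12}
$$

Next take $K=\lceil\sqrt{\Lambda/g}\,\rceil$, $\beta=e^{-\Lambda/K}$ and $D=1$. Apply Lemma 3 with $\epsilon=cK^{-4}e^{-gK}$. For $|z|\le\beta/2\le1/2$, identity (2) shows that $h_z$ is within $2(\beta/2)^K$ of a member of $\mathcal P_K$, uniformly on $[-1,1]$. Hence the arm means of the latent models $(\beta,U_0)$ and $((1-\epsilon)\beta,U_1)$ differ by at most $4\cdot2^{-K}\eta$. There are two cases.

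- If $r_p\le n^{-1/2}$, then $\eta\le2n^{-1/2}$. All success probabilities are bounded away from zero and one. The Kullback–Leibler divergence of the two samples is therefore $O(4^{-K})$.
- If $r_p>n^{-1/2}$, then $\eta\le2r_p$. We have $t(U_1)\sim\alpha$ and $h_z'\ge1/3$, so $\int t\,h_z(t)\,\alpha(dt)\ge\rho^2/6$. Tilting the second model by (7), with $\psi(u)=t(u)$ and suitable $b_j=O(2^{-K}r_p)$, makes the two laws equal.

In both cases, Lemma 1 gives

$$
R_{n,k}\gtrsim\epsilon^2\beta^2\gtrsim K^{-8}e^{-2gK-2\Lambda/K}\gtrsim K^{-8}e^{-4\sqrt{g\Lambda}}. \tag{13}
$$

Use (12) if $M=k$, and (13) otherwise. Since $e^{-g}=\tanh(r_m/4)$, the lower bound follows.

**Upper bound.** Put $k'=\lceil M\rceil$, so that $2\le k'\le k$ and $k'\lesssim\sqrt\Lambda$.

*Step 1: the fitted curve.* Let $y_j=E\,t\{m(X)+\beta d_j\}$. The population mean of $2Y-1$ in arm $j$ differs from $y_j$ by at most $4r_p$, and $P(A=j)\ge1/(2k')$. Apply Chernoff's bound to the arm sizes and Hoeffding's inequality within the arms. With probability at least $1-\eta$,

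$$
\max_j|\bar y_j-y_j|\lesssim r_p+\sqrt{k'\log(k'/\eta)/n}\lesssim\eta\Lambda .
$$

The true slope and the law of $m(X)$ are feasible in (6). On this event, the fitted and true curves therefore differ by at most $\eta'=C\eta\Lambda$ at every dose. The complementary event contributes at most $4\eta\lesssim e^{-2gM}$ to the risk.

It remains to show that any two feasible pairs $(\beta,\nu)$ and $(\tilde\beta,\tilde\nu)$ whose curves are this close satisfy

$$
|\beta-\tilde\beta|\lesssim M^2e^{-gM}. \tag{14}
$$

By symmetry, assume $\beta>0$ and $-\beta\le\tilde\beta<\beta$. If $\tilde\beta\le0$, comparing the increments of the two curves from dose $-1$ to dose $1$ gives $\beta\lesssim\eta'$. This implies (14). So assume $\lambda=\tilde\beta/\beta\in(0,1)$.

*Step 2: a common slope.* Let $U\sim\nu$ and $\tilde U\sim\tilde\nu$, and put $U'=\tilde U/\lambda+V_\lambda$ with $V_\lambda$ independent of $\tilde U$. By (9), the second curve is also generated by the slope $\beta$ and the main effect $U'$. With $z_j=t(\beta d_j)$, we thus have

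$$
|Eh_{z_j}\{t(U')\}-Eh_{z_j}\{t(U)\}|\le\eta'\quad\text{for all }j. \tag{15}
$$

In (8), use $\sin(\lambda\pi)\ge2\lambda(1-\lambda)$, and $\cosh x+1\le2e^x$ for $x\ge0$. For $v\ge0$, this gives

$$
P(U'\ge v)\ge P(V_\lambda\ge v+r_m/\lambda)\ge\frac{1-\lambda}{2\pi}\,e^{-r_m-v}. \tag{16}
$$

*Step 3: a test function.* Let $K$ be even with $2\le K\le k'$. Choose a set $I$ of $K$ arms whose doses are nonzero and symmetric about zero. Put

$$
D(t)=\prod_{j\in I}(1+z_jt),\qquad \varphi(t)=T_K(t/\rho)\,\frac{D(\rho)}{D(t)}.
$$

On $[-1,1]$, the polynomial $D$ is positive, even, and decreasing in $|t|$. Hence $|\varphi|\le1$ on $[-\rho,\rho]$, and $\varphi(t)\ge T_K(t/\rho)\ge1$ for $\rho\le|t|\le1$. For $1-(1-\rho)/(2K)\le t\le1$, we have $\varphi(t)\gtrsim e^{gK}$. By (16), $t(U')$ lies in this range with probability at least $c(1-\lambda)/K$. Therefore

$$
E\varphi\{t(U')\}-E\varphi\{t(U)\}\ge c(1-\lambda)K^{-1}e^{gK}-2. \tag{17}
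$$

On the other hand, partial fractions give $\varphi=a_0+\sum_{j\in I}a_jh_{z_j}$. Multiply by $1+z_jt$ and set $t=-1/z_j$. Since $|T_K(x)|\le(2|x|)^K$ for $|x|\ge1$ and $D(\rho)\le1$,

$$
|a_j|\le\frac{(2/\rho)^K}{(1-z_j^2)\prod_{l\in I,\,l\ne j}|z_j-z_l|}.
$$

The doses are equally spaced, so $|z_j-z_l|\gtrsim\beta/k'$. Thus $\sum_{j\in I}|a_j|\le(C_1k'/\beta)^K$ for some $C_1\ge1$. Combining this with (15) and (17) yields

$$
1-\lambda\lesssim k'e^{-gK}\big\{1+\eta'(C_1k'/\beta)^K\big\}. \tag{18}
$$

This inequality also holds trivially for $K=0$.

*Step 4: the choice of degree.* Let $w=\log(C_1k'/\beta)$ and $\Lambda'=\log(1/\eta')$. Take $K$ to be the largest even integer not exceeding $\min\{k',\Lambda'/w\}$. The expression in braces in (18) is then at most two. Since $\beta\le1$ and $\beta=C_1k'e^{-w}$,

$$
\beta-\tilde\beta\lesssim k'e^{-gk'}+k'^2\exp(-w-g\Lambda'/w).
$$

Finally, $\Lambda'=\Lambda-O(\log\Lambda)$, so

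$$
w+g\Lambda'/w\ge2\sqrt{g\Lambda'}\ge2\sqrt{g\Lambda}-O(1)\ge gM-O(1).
$$

This proves (14), and hence the theorem. ∎
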